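\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}[1]{\mathcal{E}\left\{#1\right\}}
\newcommand{\Real}[1]{\mathrm{Re}\{#1\}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\vtheta}{\boldsymbol{\theta}}

\begin{document}
\title{A short proof of the Fisher information threshold\\
for DoA estimation in $K$-distributed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abramovich, Besson and Johnson showed that, in $K$-distributed noise with
shape parameter $\nu$, the Fisher information on the parameters of the mean is
finite if and only if $\nu>1$, whereas that on the covariance parameters is
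always finite. Their proof relies on inequalities for ratios of modified Bessel
functions. We give a proof with no Bessel function, valid for every array size
and every $\nu>0$. Once the score is written as a conditional expectation,
finiteness is the familiar consequence of Jensen's inequality, and divergence
follows in one line from the fundamental theorem of calculus. We also recover
their sufficient condition for general elliptical distributions and their
closed-form bounds, both in a sharper form.
\end{abstract}

\section{Problem statement}
The Cram\'er-Rao bound (CRB) is the usual benchmark for direction of arrival
(DoA) estimation, but it is informative only where the Fisher information
matrix (FIM) is finite. In impulsive noise this cannot be taken for granted.
For elliptically distributed noise, the FIM differs from the Gaussian one only
through two scalars \cite{Besson13,Greco13}. For the $K$ distribution, the
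available expressions are integrals of ratios of modified Bessel functions
\cite{ElKorso14,ABJ15,Zhang16}, whose convergence has to be decided.

Let us fix the model of \cite{ABJ15}. A snapshot $\x\in\mathbb{C}^M$ is
elliptically distributed, with center $\m$, positive definite scatter matrix
$\R$ and density generator $g$, if its density is
\begin{equation}\label{pdf}
p(\x)\propto|\R|^{-1}g(Q),\qquad Q=(\x-\m)^H\R^{-1}(\x-\m).
\end{equation}
Equivalently, $\x=\m+\sqrt{Q}\,\R^{1/2}\vu$, where $\vu$ is uniform on the
complex unit sphere and independent of $Q$, and the density of $Q$ is
proportional to $q^{M-1}g(q)$. One observes $T_p$ primary snapshots with centers
$\m_t(\vtheta^s)$ and $T_s$ secondary snapshots with center $\mathbf{0}$. They
are independent and share $g$ and $\R(\vtheta^n)$. The real vectors $\vtheta^s$
and $\vtheta^n$ hold the signal parameters (DoA and waveforms) and the noise
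parameters. The two scalars in question are
\begin{equation}\label{alpha}
\alpha_\mu=\E{Q^\mu\phi^2(Q)},\qquad \phi=-g'/g,\qquad \mu\in\{1,2\}.
\end{equation}

The main result of Abramovich, Besson and Johnson \cite[Section 3.2]{ABJ15} is
that, for $K$-distributed noise with shape parameter $\nu$, $\alpha_\mu$ is
finite if and only if $\mu+\nu>2$. They express $g$ and $g'$ through
$K_{M-\nu}$ and $K_{M+1-\nu}$, quote two inequalities for the ratio of these
functions (the lower one requires $\nu<M$), and evaluate four integrals with a
tabulated formula. One could instead expand the integrand at zero and at
infinity. This still calls for the Bessel form of the density, the
differentiation formula, and asymptotic expansions whose form changes at
$\nu=M$ and $\nu=M+1$.

The proof given here needs none of this material. It starts from the fact that,
in a Gaussian scale mixture, $\phi(Q)$ is the posterior mean of the inverse
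variance. This identity is classical in iteratively reweighted least squares
\cite{Dempster77,Lange93}. The closest work is that of Delmas, Abeida and
Fortunati \cite[Section IV]{Delmas26}, who use it to bound the real-valued
analogue of $\alpha_2$. The corresponding upper bound on $\alpha_1$ is also
known, see \cite{Kagan19} and \cite[Corollary 6]{Eskenazis23}: it says that
observing the random variance can only add information. When a Gamma
distributed variance is observed, the threshold $\nu=1$ comes from a moment
calculation \cite[Theorem 2.1]{Kozubowski26}. None of these facts shows that the
information remains infinite when the variance is hidden. Our contribution is
the one-line argument \eqref{lower} for this direction, which we have not seen
elsewhere.

Section \ref{sec:crb} recalls how the FIM reduces to $\alpha_1$ and $\alpha_2$.
Section \ref{sec:K} proves the theorem, and then turns to general elliptical
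distributions and to closed-form bounds. Section \ref{sec:conclu} concludes.
The estimators of \cite[Section 3.3]{ABJ15} and their approximate error
analysis are a separate matter, which we do not revisit.

\section{Cram\'er-Rao bounds}\label{sec:crb}
The reduction below is standard \cite{Besson13,Greco13}. We include it to make
clear that it holds when $\alpha_1=\infty$. Differentiating \eqref{pdf} gives the
scores of one snapshot,
\begin{equation}\label{scores}
\frac{\partial\log p}{\partial\theta^s_j}=2\sqrt{Q}\,\phi(Q)\,\Real{\vd_j^H\vu},
\qquad
\frac{\partial\log p}{\partial\theta^n_j}
=Q\phi(Q)\,\vu^H\B_j\vu-\mathrm{Tr}\{\B_j\},
\end{equation}
where $\vd_j=\R^{-1/2}\,\partial\m/\partial\theta^s_j$ and
$\B_j=\R^{-1/2}(\partial\R/\partial\theta^n_j)\R^{-1/2}$. Since $\|\vu\|=1$,
\emph{the noise block of the FIM is finite whenever $\alpha_2<\infty$}.

For the signal block, sum the first score over the primary snapshots and
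condition on all the variables $Q_t$. The vectors $\vu_t$ are independent and
centered, with $\E{\vu_t\vu_t^H}=\mathbf{I}/M$ and $\E{\vu_t\vu_t^T}=\mathbf{0}$.
Hence
\begin{equation}\label{Fss}
\F^{ss}(j,k)=\frac{2\alpha_1}{M}\sum_{t=1}^{T_p}\Real{\vd_{t,j}^H\vd_{t,k}}
=\frac{\alpha_1}{M}\,\F^{ss}_G(j,k),
\end{equation}
where $\F_G^{ss}$ refers to Gaussian noise with covariance $\R$. For $j=k$ only
nonnegative quantities are averaged, so the computation allows
$\alpha_1=\infty$. Thus, unless all $\vd_{t,j}$ vanish, \emph{the information on
$\theta^s_j$ is finite if and only if $\alpha_1<\infty$}. Finally, the two scores
in \eqref{scores} are respectively odd and even in $\vu$, so the FIM is block
diagonal when it is finite.

\section{Application to $K$-distributed noise}\label{sec:K}
\subsection{Data model}
A compound-Gaussian snapshot is $\x=\m+\sqrt{\tau}\,\n$, where
$\n\sim\mathbb{C}\mathcal{N}(\mathbf{0},\R)$ is independent of the texture
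$\tau>0$. The noise is $K$-distributed when $\tau$ has the Gamma density
\begin{equation}\label{gamma}
f(t)=\frac{t^{\nu-1}e^{-t/\beta}}{\beta^\nu\,\Gamma(\nu)},\qquad \nu,\beta>0,
\end{equation}
in which case $\E{\tau^s}$ is finite exactly when $s+\nu>0$.

For any texture, $Q=\tau W$, where $W=\n^H\R^{-1}\n$ is independent of $\tau$ and
is Gamma distributed with shape $M$ and unit scale. Averaging the Gaussian
density over $\tau$ gives the generator
\begin{equation}\label{g}
g(q)=\E{\tau^{-M}e^{-q/\tau}}.
\end{equation}
We leave this expectation unevaluated. Its integrand and the derivative of the
integrand in $q$ are bounded on $\{\tau>0,\ q\geq q_0\}$ for each $q_0>0$.
Therefore $g$ is positive and continuously differentiable on $(0,\infty)$, and
may be differentiated under the expectation. Given $\tau$, the density of $Q$ is
$q^{M-1}\tau^{-M}e^{-q/\tau}/\Gamma(M)$, so Bayes' rule reads
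\begin{equation}\label{key}
\E{\tau^{-1}\mid Q=q}
=\frac{\E{\tau^{-M-1}e^{-q/\tau}}}{\E{\tau^{-M}e^{-q/\tau}}}=\phi(q).
\end{equation}

\subsection{Cram\'er-Rao bounds}
We can now prove the main result of \cite{ABJ15}.

\begin{thm}\label{main}
Let the noise be $K$-distributed, with $M\geq1$ and $\nu,\beta>0$. For
$\mu\in\{1,2\}$, $\alpha_\mu$ is finite if and only if $\mu+\nu>2$. Consequently,
the noise block of the FIM is always finite, and the signal block, unless it
vanishes identically, is finite if and only if $\nu>1$.
\end{thm}

\begin{proof}
All variables below are nonnegative, so conditioning and changing the order of
integration are allowed. By \eqref{key} and Jensen's inequality,
\begin{equation}\label{upper}
\alpha_\mu\leq\E{Q^\mu\tau^{-2}}=\E{W^\mu}\,\E{\tau^{\mu-2}},
\end{equation}
which is finite if $\mu+\nu>2$.

The remaining case is $\mu=1$, $\nu\leq1$. Then $f$ is decreasing, and
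$g(0^+)=\E{\tau^{-M}}=\infty$ by monotone convergence. Apply \eqref{key} to just
one of the two factors $\phi(Q)$ in $\alpha_1$, and use $Q/\tau=W$:
\begin{equation}\label{lower}
\alpha_1=\E{W\phi(\tau W)}
\geq f(1)\,\E{\int_0^1W\phi(tW)\,dt}
=f(1)\,\E{\log\frac{g(0^+)}{g(W)}}=\infty.
\end{equation}
The inequality holds because $\tau$ is independent of $W$ and $f\geq f(1)>0$ on
$(0,1]$. The next equality holds because
$W\phi(tW)=-\frac{d}{dt}\log g(tW)$.
\end{proof}

The point of \eqref{lower} is that removing one factor $\phi$ leaves an exact
derivative. We therefore never need the rate at which $g$ blows up, and the
boundary value $\nu=1$ requires no separate treatment.

Only $\mu=1,2$ enter the FIM, but the same lines give the criterion $\mu+\nu>2$
for \emph{every real} $\mu$ when $\nu\leq M$, a range which contains that of the
inequalities in \cite{ABJ15}. Indeed, if $\mu+\nu>2$, then $\mu>-M$ and
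\eqref{upper} is finite. Otherwise $t^{\mu-1}f(t)$ is decreasing, $g(0^+)$ is
still infinite, and \eqref{lower} becomes
$\alpha_\mu\geq f(1)\,\E{W^{\mu-1}\log[g(0^+)/g(W)]}=\infty$.

The theorem is now proved, and the rest of this section deals with two
complements found in \cite{ABJ15}. The first, Proposition 1 there, states that
$\E{Q^{-1}}=\infty$ implies $\alpha_1=\infty$ for any elliptical distribution.
This is a consequence of Hardy's inequality \cite[Chapter IX]{Hardy52}, and we
reproduce the classical Cauchy--Schwarz proof. As is implicit in \cite{ABJ15},
$g$ is taken to be locally absolutely continuous on $(0,\infty)$. We set
$\phi=0$ where $g=0$. A zero of $g$ is a minimum, so $|g'|=|\phi|g$ almost
everywhere.

\begin{prop}\label{hardy}
Let $\mu\in\{1,2\}$ and suppose that $k=M+\mu-2$ is positive. For any such
generator,
\begin{equation}\label{hardyineq}
\alpha_\mu\geq k^2\,\E{Q^{\mu-2}}.
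\end{equation}
In particular, if $M\geq2$ and $\E{Q^{-1}}=\infty$, then $\alpha_1=\infty$.
\end{prop}

\begin{proof}
Scale $g$ so that $q^{M-1}g(q)$ is the density of $Q$. Integrability forces
$\liminf_{q\to\infty}g(q)=0$, whence $g(q)\leq\int_q^\infty|\phi|g$. For $a>0$,
the quantity $J=\E{Q^{\mu-2}1_{Q>a}}$ is finite. Exchanging the integrals and
applying the Cauchy--Schwarz inequality, we get
\begin{equation}
kJ=\int_a^\infty kq^{k-1}g(q)\,dq
\leq\int_a^\infty s^k|\phi(s)|g(s)\,ds\leq\sqrt{\alpha_\mu J}.
\end{equation}
Hence $k^2J\leq\alpha_\mu$, and it remains to let $a\to0$.
\end{proof}

The restriction $M\geq2$ is not written in \cite{ABJ15}, but it is needed. For a
single sensor in Gaussian noise, $Q$ is exponential and $\phi=1$, so that
$\E{Q^{-1}}=\infty$ while $\alpha_1=1$. Theorem \ref{main} has no such
restriction.

The second complement concerns the size of $\alpha_\mu$. Since
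$\E{W^s}=\Gamma(M+s)/\Gamma(M)$, inequalities \eqref{upper} and
\eqref{hardyineq} give, for $k>0$ and \emph{any} texture,
\begin{equation}\label{sandwich}
kA_\mu\leq\alpha_\mu\leq(k+1)A_\mu,\qquad
A_\mu=\frac{\Gamma(k+1)}{\Gamma(M)}\,\E{\tau^{\mu-2}}.
\end{equation}
For $\mu=2$ this is $M^2\leq\alpha_2\leq M(M+1)$, the complex form of
\cite[eq.~(28)]{Delmas26}. For $\mu=1$ and $K$-distributed noise with $\nu>1$, one
has $A_1=1/[\beta(\nu-1)]$. If $M\geq2$ and $\F_G^{ss}$ is invertible, then
\eqref{Fss} shows that the CRB on the signal parameters is
\begin{equation}\label{crb}
CRB_K=c\,\beta(\nu-1)\,CRB_G\qquad\text{with}\qquad 1\leq c\leq\frac{M}{M-1}.
\end{equation}
With the $M=16$ sensors used in \cite{ABJ15}, the two ends differ by less than
$0.3$\,dB.

Let us finally check that \eqref{sandwich} implies the explicit bounds
\cite[eqs.~(27) and (30)]{ABJ15}. These assume that $y=\mu+\nu-2$ satisfies
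$0<y<k$. With $r(s)=\Gamma(s+\frac12)/\Gamma(s)$, they amount to
\begin{equation}\label{old}
\sqrt{\frac{k-y}{k+1-y}}\;r(k+1)\,r(y)+\frac{k-y}{2}
<\frac{\alpha_\mu}{A_\mu}<k+1-y+r(k+1)\,r(y).
\end{equation}
The function $r$ is strictly increasing, because $\log\Gamma$ is strictly convex,
and $r(s)\,r(s+\frac12)=s$. Hence $y<r(k+1)\,r(y)<\sqrt{(k+1)y}$. The right-hand
side of \eqref{old} therefore exceeds $k+1$. Since
$(k-y)/(k+1-y)<k/(k+1)$, the left-hand side is below $\sqrt{ky}+(k-y)/2<k$. So
\eqref{sandwich} is tighter at both ends. Moreover, for fixed $\nu$ with
$\mu+\nu>2$, both approximations \cite[eqs.~(40) and (43)]{ABJ15} have the form
$[M+O(1)]A_\mu$. By \eqref{sandwich}, their relative error is $O(1/M)$.

\section{Conclusions}\label{sec:conclu}
The threshold $\nu=1$ between regular and non-regular DoA estimation in
$K$-distributed noise can be established without computing the $K$ density.
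Replacing both factors $\phi(Q)$ in $\alpha_\mu$ by the inverse texture gives
an upper bound, which is finite for $\mu+\nu>2$. Replacing only one of them in
$\alpha_1$ gives an identity, from which divergence for $\nu\leq1$ is immediate.
Together with Hardy's inequality, the upper bound also determines the CRB on
the signal parameters to within a factor $M/(M-1)$ in the regular case.

\end{document}
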